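\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hK}{\hat K}
\newcommand{\hP}{\hat P}
\newcommand{\bA}{\bar A}
\newcommand{\EV}{\mathcal{E}_V}
\newcommand{\EK}{\mathcal{E}_K}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}

\title[Optimal-PhiBE beyond one dimension]{Optimal-PhiBE beyond One Dimension: Failure of Exact Recovery and Sharp Error Bounds for LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

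\begin{document}

\begin{abstract}
Optimal-PhiBE approximates a continuous-time control problem from transitions sampled with step $\dt$. For the undiscounted linear-quadratic regulator (LQR) it is exact in one dimension, and it has been claimed to be exact in every dimension. We disprove this claim. If the input matrix is invertible and the drift matrix $A$ is neither scalar nor nilpotent, then at every order and every small $\dt$ exact recovery fails for almost every reward, and some reward makes the policy destabilizing.
We then determine the worst-case error. Normalize the reward weights to the identity, and consider all problems with $d$ states, $m$ inputs, $\|A\|\dt\le\eps$ and $\|A\|\|P\|\le\tau$, where $P$ solves the Riccati equation. For fixed $\tau\ge1$ and small $\eps$, the largest relative gain error of the $i$-th order scheme is
\[
(2+O(\eps))\,\sin\min\Big\{\frac{\delta\log n}{\pi},\frac\pi2\Big\}+O(\delta),\qquad \delta=\frac{\eps^i}{i+1},\quad n=\min\{d,m\},
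\]
uniformly in $d$ and $m$. On the same class, the largest relative loss in value has order $\delta^2$ for every $n\ge2$, with no dimension factor.
\end{abstract}
\maketitle

\section{Introduction}

In continuous-time reinforcement learning (CTRL), the state follows an unknown differential equation and is recorded only every $\dt$ units of time. A learning method can therefore keep a \emph{discretization error} even with unlimited data. The linear-quadratic regulator (LQR) is the standard problem on which this error is measured.

There are two common model-free formulations. The first treats the samples as a Markov decision process and solves its optimal Bellman equation (Optimal-BE). The second, Optimal-PhiBE, was introduced by Zhu, Zhang and Zhang \cite{ZZZ}, building on \cite{Zhu}. It keeps the Hamilton--Jacobi--Bellman equation and replaces the drift by a finite difference of observed states. For the scalar LQR problem, \cite[Theorem 4.4]{ZZZ} establishes two unusual properties of this scheme:
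\begin{itemize}
\item without discounting, it returns the optimal gain exactly;
\item with discounting, the leading term of its error bound does not depend on the reward.
\end{itemize}
Theorem 4.6 of \cite{ZZZ} asserts that the first property holds in every dimension when $\dt$ is small.

In this paper, we determine how much of these two properties survives beyond one dimension. The first fails already for a stable diagonal system in the plane. The reason is that the undiscounted scheme determines the gain only up to a rotation, and the real line has no nontrivial rotations. The second survives in part. When the closed loop is not much slower than the uncontrolled system, the error is bounded independently of the input matrix and the control cost, but the angle of the rotation can grow like the logarithm of the dimension. We find this growth with its exact constant, up to the point where the scheme prescribes the opposite of the optimal action.

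\subsection{Related Work}
\subsubsection{Discretization error for continuous-time LQR}
Convergence of sampled-data optimal gains is proved in \cite{BT}, and learning from discrete observations is analyzed in \cite{BGHZ}. For PhiBE, Yao and Zhu \cite{YZ} bound the multi-dimensional gain error by $C\dt/\beta$ at large discount rates $\beta$, with $C$ depending on the system and the reward. They also report substantial bias in a lightly damped numerical example. For entropy-regularized mean-field LQR, \cite{BHYZ} proves first-order convergence of the policy and second-order convergence of the value. These are upper bounds for a fixed problem. Our bounds are two-sided and uniform over a class that includes $\beta=0$, arbitrary dimensions and arbitrarily cheap controls.

\subsubsection{Perturbation of Riccati equations}
Classical estimates are given in \cite{Sun}. In discrete time, the loss of a certainty-equivalent controller is known to be quadratic in the model error \cite{MTR}, with constants controlled by $\|P\|$ \cite{SF}. Those results measure the additive error in the input matrix, which is unbounded on our class. We use instead the fact that the PhiBE error is multiplicative.

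\subsubsection{Triangular truncation}
Our logarithm has a classical source, the norm of triangular truncation \cite{KP,Mat93}. It also appears in perturbation bounds for the matrix absolute value \cite{Dav} and the matrix square root \cite{Mat97}. Multiplicative perturbations of the polar factor are studied in \cite{Li}. Lemma~\ref{lem:schur} below is known in substance from this literature, and we include a short proof. Our extremal matrix is a discrete version of the fractional integral of imaginary order \cite{Kal}. What we add is the reduction of a general Riccati equation to this mechanism, and matching bounds outside the perturbative range.

\subsection{Contributions}
Our results hold for each order $i\ge1$.
\begin{itemize}
\item We give an explicit two-dimensional counterexample to \cite[Theorem 4.6]{ZZZ}.
\item For invertible true and approximate input matrices we prove a dichotomy. Either undiscounted Optimal-PhiBE is exact for every reward, or it is inexact for almost every reward and destabilizing for some. We also find the exact condition number of the state weight at which instability begins in the cheap-control limit.
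\item For normalized problems with $\|A\|\dt\le\eps$ small and $\|A\|\|P\|$ bounded, we determine the worst-case gain error up to a factor $1+O(\eps)$ and an additive $O(\eps^i)$. For $n=\min\{d,m\}\ge2$, its order is $\min\{1,\eps^i\log n\}$.
\item On the same class, the worst-case relative loss in value has order $\eps^{2i}$ for every $n\ge2$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:exact} treats exact recovery, and Section~\ref{sec:error} states the sharp error bounds. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{The Problem Setting}\label{sec:setting}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\iota$ for the imaginary unit. A matrix is \emph{scalar} if it is a multiple of $I$.

\subsection{The LQR problem}
Let $A\in\R^{d\times d}$, $B\in\R^{d\times m}$, $\beta\ge0$ and $Q,R\succ0$. The value of the policy $a=Ls$ is
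\[
V^L(s_0)=-\int_0^\infty e^{-\beta t}\big(s_t^\top Qs_t+a_t^\top Ra_t\big)\,dt,\qquad \dot s_t=As_t+Ba_t .
\]
Our $Q,R,P$ are the negatives of those in \cite{ZZZ}. Put $\bA=A-\frac\beta2I$, and assume that $(\bA,B)$ is stabilizable. We use the following standard facts \cite{LR}. The Riccati equation
\begin{equation}\label{eq:are}
\bA^\top P+P\bA-PBR^{-1}B^\top P+Q=0
\end{equation}
has a unique positive definite solution, which depends smoothly on the coefficients. The optimal value is $V^*(s)=-s^\top Ps$, the optimal gain is $K=-R^{-1}B^\top P$, and $\bA+BK$ is Hurwitz. Additive noise changes none of the gains considered here, so we omit it.

\subsection{The Optimal-PhiBE approximation}
Let $a^{(i)}_1,\dots,a^{(i)}_i$ be the weights for which $\sum_ja^{(i)}_jj^q$ equals $1$ if $q=1$ and $0$ if $2\le q\le i$. The $i$-th order scheme replaces the drift by $\dt^{-1}\sum_ja_j^{(i)}(s_{j\dt}-s_0)$, computed with the action held constant. As shown in \cite[Section 4.3]{ZZZ}, this gives the LQR problem with the same $Q,R,\beta$ and with matrices
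\begin{equation}\label{eq:F}
\hat A=FA,\qquad \hat B=FB,\qquad F=f(A\dt),\qquad f(z)=\sum_{j=1}^ia_j^{(i)}\,\frac{e^{jz}-1}{z}.
\end{equation}
Let $\hP$ and $\hK=-R^{-1}\hat B^\top\hP$ be its Riccati solution and optimal gain. As in \cite{ZZZ}, the policy $a=\hK s$ is applied continuously to the true system.

\subsection{The class of problems}
The substitution $s\mapsto Q^{1/2}s$, $a\mapsto R^{1/2}a$ commutes with the scheme and turns both weights into the identity. We call a problem with $Q=I$ and $R=I$ \emph{normalized}. A small control cost then appears as a large $B$.

\begin{definition}
The class $\cC=\cC(d,m,\eps,\tau)$ consists of the normalized problems with $d$ states, $m$ inputs and any $\beta\ge0$ for which $(\bA,B)$ is stabilizable and
\[
\|A\|\dt\le\eps,\qquad \|A\|\|P\|\le\tau .
\]
For such a problem, the relative loss in value and the relative gain error are
\[
\EV=\sup_{s\ne0}\frac{V^*(s)-V^{\hK}(s)}{|V^*(s)|},\qquad \EK=\frac{\|\hK-K\|}{\max\{1,\|K\|\}} .
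\]
\end{definition}

The number $\|A\|\|P\|$ compares the time scale of the optimal closed loop with that of the uncontrolled system. It is bounded in each of the following regimes.
\begin{itemize}
\item \emph{Control-dominant systems.} If $B$ is invertible and $\|A\|\|B^{-1}\|\le1$, then $\|A\|\|P\|\le5/2$. To see this, use $a=-B^{-1}(A+\|B^{-1}\|^{-1}I)s$.
\item \emph{Dissipative systems.} If $A\neq0$ and $A+A^\top\preceq-\tau^{-1}\|A\|I$, then $a=0$ gives $\|A\|\|P\|\le\tau$ for every $B$.
\item \emph{Strong discounting.} If $\beta>3\|A\|$, then $a=0$ gives $\|A\|\|P\|\le1$ for every $B$.
\end{itemize}

\section{Exact recovery beyond one dimension}\label{sec:exact}

\subsection{A counterexample in the plane}
Take $\beta=0$, $B=R=I$ and
\[
A=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\qquad Q=\begin{pmatrix}9&7\\7&13\end{pmatrix}.
\qquad\text{Then}\qquad P=-K=\begin{pmatrix}2&1\\1&2\end{pmatrix},
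\]
as substitution in \eqref{eq:are} shows. Here $F=\diag(F_1,F_2)$ with $F_k=f(-k\dt)$. Since $\hK=-F\hP$ and $\hP$ is symmetric, $F_2\hK_{12}-F_1\hK_{21}=0$. On the other hand, $F_2K_{12}-F_1K_{21}=F_1-F_2$. Subtracting and using the expansion \eqref{eq:taylor} below, we get
\begin{equation}\label{eq:counter}
\|\hK-K\|\ge\frac{|F_1-F_2|}{|F_1|+|F_2|}=\frac{2^i-1}{2(i+1)}\dt^i+O(\dt^{i+1}).
\end{equation}
For $i=1$ this lower bound equals $(1-e^{-\dt})/(3+e^{-\dt})$, which is positive for every $\dt>0$. The example satisfies the hypotheses of \cite[Theorem 4.6]{ZZZ}, so that theorem is false.

The gap in its proof is instructive. For $\beta=0$ and invertible $B$, put $D=B^{-1}A$. Equation \eqref{eq:are} implies
\[
(K+D)^\top R\,(K+D)=Q+D^\top RD .
\]
Since $\hat B^{-1}\hat A=D$, the gain $\hK$ satisfies the same equation. This is the observation made in \cite{ZZZ}. However, the equation determines $R^{1/2}(K+D)$ only up to an orthogonal factor on the left. When $d=1$ the factor is a sign, which stability selects. When $d\ge2$ there is a continuum of stabilizing solutions.

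\subsection{A dichotomy}
For invertible $F$, let $\vartheta\in[0,\pi]$ be the largest angle between $v$ and $Fv$ over $v\ne0$. Thus $\vartheta=0$ exactly when $F$ is a positive scalar matrix. Let $\kappa(Q)=\|Q\|\|Q^{-1}\|$.

\begin{theorem}\label{thm:dichotomy}
Let $m=d$, and let $B$ and $F$ be invertible.
\begin{itemize}
\item[a)] Let $\beta=0$. If $\vartheta=0$, then $\hK=K$ for all $Q,R\succ0$. If $\vartheta>0$, then for every $R\succ0$ one has $\hK\ne K$ for Lebesgue-almost every $Q\succ0$.
\item[b)] Let $\beta\ge0$ and $\vartheta>0$. Suppose that $\kappa\ge1$ and $\kappa>\cot^2(\vartheta/2)$. There are $Q,R_0\succ0$ with $\kappa(Q)\le\kappa$ such that, for $R=R_0/\rho^2$ and all large $\rho$, the matrix $\bA+B\hK$ has an eigenvalue with positive real part. In particular $V^{\hK}(s)=-\infty$ for almost every $s$.
\item[c)] Let $\beta\ge0$ and $\kappa(Q)<\cot^2(\vartheta/2)$. For every $R_0\succ0$, the matrix $\bA+B\hK$ is Hurwitz when $R=R_0/\rho^2$ and $\rho$ is large.
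\end{itemize}
If $A$ is neither scalar nor nilpotent, then $F$ is invertible and $\vartheta>0$ for all $\dt>0$ outside a set with no finite accumulation point. In particular this holds for all small $\dt$.
\end{theorem}

The proof is in Appendix~\ref{app:dichotomy}. For such a system, reducing the sampling step does not make the scheme safe for all rewards at once. If $A^i$ is not scalar, then $\vartheta$ has order $\dt^i$, and the critical condition number has order $\dt^{-2i}$. This is why the bounds of the next section measure $A$ in the norm defined by $Q$.

\section{Sharp error analysis}\label{sec:error}
Throughout this section,
\[
\delta=\frac{\eps^i}{i+1},\qquad n=\min\{d,m\}.
\]

\begin{assumption}\label{ass}
One has $\tau\ge1$, $\tau\delta\le1/50$ and $0<\eps\le\eps_0$, where $\eps_0$ is a sufficiently small constant depending only on $i$.
\end{assumption}

\subsection{Perspective 1: the loss in value}

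\begin{theorem}\label{thm:value}
Under Assumption~\ref{ass}, for every problem in $\cC$ the gain $\hK$ is well defined, $\bA+B\hK$ is Hurwitz, and
\[
\EV\le100\,\tau^2\delta^2 .
\]
If $n\ge2$, then $\sup_{\cC}\EV\ge\delta^2/3$. If in addition $i$ is odd, then $\sup_\cC\EV\ge\tau^2\delta^2/3$. Both lower bounds hold already for $\beta=0$.
\end{theorem}

The proof is in Appendix~\ref{app:value}. The order $2i$ cannot be improved, and for odd orders, including the standard scheme, neither can the dependence on $\tau$.

The bound also shows that the advantage over Optimal-BE found in \cite{ZZZ} persists in all dimensions, in the worst-case sense. Optimal-BE has unbounded loss even on scalar problems. Indeed, for $A=\beta=0$ and $B=\rho$, its gain $\tilde K$ stabilizes the sampled system, so $|\tilde K|<2/(\rho\dt)$. Its relative loss $(1+\tilde K^2)/(2|\tilde K|)-1$ therefore tends to infinity with $\rho$.

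\subsection{Perspective 2: the error in the gain}
The LQR results of \cite{ZZZ} are stated in terms of the gain. Define
\[
\Lambda(x)=2\sin\min\Big\{\frac x\pi,\frac\pi2\Big\},\qquad x\ge0 .
\]

\begin{theorem}\label{thm:gain}
Under Assumption~\ref{ass}, there is $C$ depending only on $i$ and $\tau$ such that, for all $d,m\ge1$,
\begin{equation}\label{eq:main}
\Big|\sup_{\cC}\EK-\Lambda(\delta\log n)\Big|\le C\eps\,\Lambda(\delta\log n)+C\delta .
\end{equation}
The same holds if the supremum is restricted to any fixed $\beta\ge0$. Moreover:
\begin{itemize}
\item[a)] For every problem in $\cC$ there is a rotation $W$ of $\R^m$ with $\|\hK-WK\|\le C\delta$.
\item[b)] If $n\ge2$, then $C^{-1}\min\{1,\delta\log n\}\le\sup_\cC\EK\le C\min\{1,\delta\log n\}$.
\item[c)] If $\delta\log n\ge5$, then some problem in $\cC$ has a unit state $s$ with $|Ks|\ge1-\delta$ and $|\hK s+Ks|\le3\delta$.
\end{itemize}
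\end{theorem}

The proof is in Appendix~\ref{app:gain}. We draw three conclusions.

First, when $n\to\infty$ and $\delta\log n\to0$, the worst error of the standard scheme is asymptotic to $\pi^{-1}\eps\log n$. No condition number of $A$ or $B$ enters the bound.

Second, by (a), the scheme finds the size of each optimal action up to $O(\delta)|s|$ in every dimension. Only the direction deteriorates. By (c) the direction can be reversed, although this needs a dimension exponential in $1/\delta$. The extremal problems have cheap controls whose costs are on widely separated scales.

Third, the two perspectives differ. The policy in (c) has gain error close to $2$, and yet it is optimal up to a factor $1+O(\delta^2)$ by Theorem~\ref{thm:value}. Hence the sharp value bound cannot be obtained by squaring a gain bound.

\begin{remark}
The lower bounds concern Optimal-PhiBE and are not information-theoretic. A learner who knows that the system is linear and that $\|A\|\dt<\pi$ can recover it by a matrix logarithm \cite{YTG}.
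\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{app:prelim}
We record four elementary facts.

{\bf The function $f$.} Its Taylor coefficients are $c_q=\sum_ja_j^{(i)}j^{q+1}/(q+1)!$. By the definition of the weights, $\sum_ja^{(i)}_jp(j)=p'(0)$ for every polynomial $p$ of degree at most $i$ with $p(0)=0$. Taking $p(x)=x^{i+1}-x(x-1)\cdots(x-i)$ determines $c_i$, and gives
\begin{equation}\label{eq:taylor}
f(z)=1+\frac{(-1)^{i+1}}{i+1}z^i+O(z^{i+1}).
\end{equation}
Put $\delta_\pm=(1\pm C_i\eps)\delta$, with $C_i$ large enough depending on $i$. The power series and Rouch\'e's theorem on $|z|=\eps$ give, respectively,
\begin{equation}\label{eq:range}
\|F-I\|\le\delta_+\ \text{ if }\|A\|\dt\le\eps,\qquad
\{w\in\bbC:|w-1|\le\delta_-\}\subset f(\{|z|\le\eps\}).
\end{equation}

{\bf Cheap control.} Consider a normalized problem with input matrix $\rho B$, where $B$ is invertible. Then $\rho P$ solves \eqref{eq:are} for the pair $(\bA/\rho,B)$. By continuity at the pair $(0,B)$,
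\begin{equation}\label{eq:cheap}
\rho P\to(BB^\top)^{-1/2},\qquad K\to-B^\top(BB^\top)^{-1/2}\qquad\text{as }\rho\to\infty .
\end{equation}
In particular $\|A\|\|P\|\to0$. If $F$ is invertible, the same limits hold for $\hP,\hK$ with $FB$ in place of $B$.

{\bf Complex examples.} We identify $\bbC^k$ with $\R^{2k}$. This preserves norms and turns adjoints into transposes. It commutes with $f$, whose Taylor coefficients are real.

{\bf Padding.} Let $2k\le n$. A problem in $\cC(2k,2k,\eps,\tau)$ extends to one in $\cC(d,m,\eps,\tau)$ as follows. Add $m-2k$ zero columns to $B$, and add $d-2k$ decoupled, uncontrolled states with drift $-(\eps/\dt)I$. The new block of $P$ has norm at most $\dt/(2\eps)$, which is admissible because $\tau\ge1$. The old block is admissible provided that $(\eps/\dt)\|P\|\le\tau$, and this will hold in all our examples. Both gains are extended by zeros, so neither error decreases.

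\subsection{Proof of Theorem \ref{thm:dichotomy}}\label{app:dichotomy}
\begin{proof}
{\bf Part (a).} If $F=cI$ with $c>0$, then $\hP=P/c$ and $\hK=K$. In general, since $B$ is invertible, $\hK=K$ implies $F^\top\hP=P$. Then $PF^{-1}=\hP$ is symmetric and positive definite. This is impossible if $F$ is a negative scalar matrix.

Suppose that $F$ is not scalar. The symmetric matrices $P$ for which $PF^{-1}$ is symmetric form a linear subspace. It is a proper subspace, since otherwise $F^{-1}$ would be symmetric and would commute with all symmetric matrices. For fixed $R$, equation \eqref{eq:are} expresses $Q$ as a polynomial in $P$. The image of a proper subspace under this map has measure zero.

{\bf Parts (b) and (c).} We first use the computation behind Wielandt's inequality. Let $v$ and $Fv$ make an angle $\varphi\in(0,\pi)$. Their directions are $\cos(\varphi/2)e_1\pm\sin(\varphi/2)e_2$ for some orthonormal $e_1,e_2$, and hence
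\begin{equation}\label{eq:angle}
\frac{v^\top QFv}{|v||Fv|}=\cos^2(\varphi/2)\,e_1^\top Qe_1-\sin^2(\varphi/2)\,e_2^\top Qe_2 .
\end{equation}
Under the hypothesis of (c), it follows that $v^\top QFv>0$ for all $v\ne0$. Under the hypothesis of (b), take $v$ with $\varphi=\vartheta$ and $Q=I+(\kappa-1)e_2e_2^\top$, or $Q=I$ if $\vartheta=\pi$. Then $v^\top QFv<0$.

Now normalize with respect to $(Q,R_0)$, keeping the same letters. The cost $R_0/\rho^2$ is equivalent to the input matrix $\rho B$. Put $M=(FBB^\top F^\top)^{1/2}$. By \eqref{eq:cheap}, the true closed-loop matrix is
\[
\bA-\rho^2BB^\top F^\top\hP=\bA-\rho^2F^{-1}M^2\hP=\rho\big(-F^{-1}M+o(1)\big).
\]
In case (c), the normalized $F^{-1}$ has positive definite symmetric part. Thus $s^\top Ms$ is a strict Lyapunov function for $-F^{-1}M$, and the claim follows.

In case (b), there is $w$ with $w^\top F^{-1}w<0$. As $R_0$ varies, $M$ ranges over all positive definite matrices, while the normalized $F$ does not change. Choose $R_0$ so that $M=ww^\top+\zeta I$, with $\zeta>0$ small. Then $\tr(-F^{-1}M)>0$, so the closed-loop matrix has positive trace for large $\rho$. The initial states of finite cost then lie in a proper subspace.

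{\bf The exceptional steps.} Both $\det F$ and the trace-free part of $F$ are entire in $\dt$, and $\det F=1$ at $\dt=0$. It suffices to show that the trace-free part does not vanish identically. We have $c_q\ne0$ for large $q$, because the largest $j$ with $a_j^{(i)}\ne0$ dominates the sum. Identical vanishing would thus make $A^q$ and $A^{q+1}$ scalar for some $q$. Then either $A^q=0$ or $A$ is scalar.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}\label{app:value}
The upper bound rests on the next lemma, in which $F$ need not be a function of $A$.

\begin{lemma}\label{lem:backward}
Consider a normalized problem with $\|A\|\|P\|\le\tau$. Let $F$ be any matrix with $\theta:=(1+\tau)\|F-I\|\le1/20$. Then $(FA-\frac\beta2I,FB)$ is stabilizable, $F^\top\hP F\preceq\frac{10}9P$, the matrix $\bA+B\hK$ is Hurwitz, and $\EV\le16\theta^2$.
\end{lemma}

\begin{proof}
{\bf Step 1: comparison.} Put $\gamma=\|F-I\|$ and $E=A(F-I)$. In the coordinates $z=F^{-1}s$, the perturbed problem has discounted drift $\bA+E$, input matrix $B$ and state weight $F^\top F$. By \eqref{eq:are},
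\[
(\bA+E+BK)^\top P+P(\bA+E+BK)\preceq-(1-2\tau\gamma)(I+K^\top K).
\]
So $a=Kz$ stabilizes this problem, and its cost bounds the Riccati solution $P'=F^\top\hP F$:
\[
P'\preceq\frac{(1+\gamma)^2}{1-2\tau\gamma}P\preceq\frac{P}{1-2\theta}\preceq\frac{10}9P .
\]

{\bf Step 2: backward error.} The equation for $P'$ can be written as
\begin{equation}\label{eq:back}
\bA^\top P'+P'\bA-P'BB^\top P'+Q'=0,\qquad Q'=F^\top F+E^\top P'+P'E .
\end{equation}
This is the Riccati equation of the \emph{true} system with state weight $Q'$, and
\[
\eta:=\|Q'-I\|\le2\gamma+\gamma^2+\tfrac{20}9\tau\gamma\le\tfrac94\theta\le\tfrac9{80}.
\]
Let $K'=-B^\top P'$, so that $\hK=K'F^{-1}$. From \eqref{eq:back}, $\|K'\|^2\le1+\eta+\frac{20}9\tau\le\frac98(1+\tau)^2$. Therefore
\[
\nu:=\|\hK-K'\|\le\|K'\|\frac{\gamma}{1-\gamma}\le1.12\,\theta .
\]
Along any solution of $\dot s=\bA s+Ba$, equation \eqref{eq:back} gives
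\begin{equation}\label{eq:square}
\tfrac{d}{dt}\,s^\top P's=-s^\top Q's-|a|^2+|a-K's|^2 .
\end{equation}
Since $\nu^2<1-\eta$, both $\bA+BK'$ and $\bA+B\hK$ are Hurwitz.

{\bf Step 3: two projections.} Multiplying states and actions by $e^{-\beta t/2}$ removes the discount and replaces $A$ by $\bA$. Fix $s_0\neq0$. Consider the affine space of square-integrable pairs $x=(s,a)$ with $\dot s=\bA s+Ba$ and initial state $s_0$. On $L^2$ we use the two Hilbert norms
\[
\|x\|_1^2=\int_0^\infty(|s|^2+|a|^2)\,dt,\qquad \|x\|_2^2=\int_0^\infty(s^\top Q's+|a|^2)\,dt\ge(1-\eta)\|x\|_1^2 .
\]
Let $x^*,x',\hat x$ be the trajectories of $K,K',\hK$. Then $x^*$ minimizes the first norm on the affine space, and $x'$ minimizes the second. For $h=x'-x^*$ we thus have $\langle x^*,h\rangle_1=\langle x',h\rangle_2=0$, and
\[
(1-\eta)\|h\|_1^2\le\|h\|_2^2=\langle x^*,h\rangle_1-\langle x^*,h\rangle_2\le\eta\|x^*\|_1\|h\|_1 .
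\]
By Pythagoras and \eqref{eq:square}, $\|\hat x-x'\|_2^2=\|\hat x\|_2^2-\|x'\|_2^2\le\nu^2\|\hat x\|_1^2$. So $r=\|\hat x-x^*\|_1/\|x^*\|_1$ satisfies
\[
r\le\frac{\eta}{1-\eta}+\frac{\nu(1+r)}{\sqrt{1-\eta}}\le2.54\,\theta+1.19\,\theta(1+r),
\]
which gives $r\le4\theta$. By Pythagoras again, the relative loss at $s_0$ equals $r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
For small $\eps_0$, \eqref{eq:range} gives $\|F-I\|\le\frac54\delta$. Hence $\theta\le\frac52\tau\delta\le1/20$, and Lemma~\ref{lem:backward} gives the upper bound.

For the lower bounds we use problems on $\bbC$ with $B>0$, followed by padding. In such a problem, the cost of a stabilizing gain $\hK$ from a unit state is
\begin{equation}\label{eq:scalarcost}
\frac{1+|\hK|^2}{-2\operatorname{Re}(\bA+B\hK)} .
\end{equation}

First, use \eqref{eq:range} to choose $A$ with $|A|\dt\le\eps$ and $F=1+\iota\delta_-$. Let $B=\rho\to\infty$, with any fixed $\beta$. By \eqref{eq:cheap}, $\rho P\to1$, $K\to-1$ and $\hK\to-\overline F/|F|$. With \eqref{eq:scalarcost}, this yields
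\begin{equation}\label{eq:planar}
\EV\to\sqrt{1+\delta_-^2}-1\ge\delta^2/3,\qquad \EK\to\big|1-\overline F/|F|\big|\ge\delta/2 .
\end{equation}

Second, let $i$ be odd. Take $\beta=0$, $A=\iota\eps/\dt$ and $B=|A|/\tau$. Then $P=1/B$ and $|A|P=\tau$. Put
\[
y=\frac{\operatorname{Re}(FA)}{B|F|}=-\tau\,\frac{\operatorname{Im}F}{|F|}.
\]
Since $i$ is odd, \eqref{eq:taylor} gives $|y|=\tau\delta(1+O(\eps))$. The Riccati equation for $\hP$ reads $2y|\hK|-|\hK|^2+1=0$, so $|\hK|=y+\sqrt{1+y^2}$. The cost \eqref{eq:scalarcost} is at least $(1+|\hK|^2)/(2B|\hK|)=P\sqrt{1+y^2}$. Thus $\EV\ge\sqrt{1+y^2}-1\ge\tau^2\delta^2/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gain}}\label{app:gain}
We use the following two lemmas, whose proofs are given in Sections~\ref{app:derivative} and~\ref{app:extremal}.

\begin{lemma}\label{lem:derivative}
Consider a normalized problem with $\|A\|\|P\|\le\tau$, and let $Z\in\R^{d\times d}$. Let $\dot K$ be the derivative at $u=0$ of the optimal gain of $((I+uZ)A,(I+uZ)B)$. There is a skew-symmetric $\Omega\in\R^{m\times m}$, depending continuously on $(A,B,\beta,Z)$, such that
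\[
\|\dot K-\Omega K\|\le C_\tau\|Z\|,\qquad \|\Omega\|\le\Big(\frac2\pi\log n+C_\tau\Big)\|Z\| .
\]
The constant $C_\tau$ depends only on $\tau$.
\end{lemma}

\begin{lemma}\label{lem:extremal}
Let $k\ge1$ and $0<\gamma<1$. There are a number $\lambda\ge\max\{0,\log k-1\}$, a unit vector $v\in\bbC^k$, a Hermitian matrix $F_0$ and a unitary matrix $U$ with the following properties. One has $\|F_0-I\|\le\gamma$, the matrix $UF_0$ is upper triangular with unit diagonal, and
\[
|Uv-e^{\iota\psi}v|\le2\gamma,\qquad \psi=\min\Big\{\frac2\pi\lambda\log(1+\gamma),\,\pi\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
The function $\Lambda$ is nondecreasing, concave and Lipschitz, with $\Lambda(0)=0$. Hence a factor $1+O(\eps)$ or an additive term $O(\delta)$ in its argument produces an error of the same kind in its value.

{\bf Upper bound and (a).} For $u\in[0,1]$, put $F_u=I+u(F-I)$. Let $P_u,K_u$ be the Riccati solution and the gain of $(F_uA,F_uB)$. By Lemma~\ref{lem:backward} they exist, and
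\[
\|F_uA\|\|P_u\|\le\tfrac{10}9\|F_u\|\|F_u^{-1}\|^2\tau\le2\tau .
\]
Moreover $F_{u+h}=(I+hZ_u)F_u$, where $Z_u=(F-I)F_u^{-1}$ has norm at most $\delta_+/(1-\delta_+)\le(1+C\eps)\delta$. Lemma~\ref{lem:derivative}, applied with $2\tau$, gives a continuous skew-symmetric $\Omega_u$ with
\[
\|\dot K_u-\Omega_uK_u\|\le C\delta,\qquad \|\Omega_u\|\le\alpha:=\tfrac2\pi(1+C\eps)\delta\log n+C\delta .
\]
Solve $\dot W_u=\Omega_uW_u$ with $W_0=I$. Each $W_u$ is a rotation, and $W_u^\top K_u$ has derivative of norm at most $C\delta$. Thus $\|\hK-W_1K\|\le C\delta$, which is (a).

For a unit vector $w$, the curve $u\mapsto W_uw$ lies on the unit sphere and has length at most $\alpha$. Therefore
\[
\|W_1-I\|\le2\sin\big(\tfrac12\min\{\alpha,\pi\}\big)=\Lambda(\pi\alpha/2).
\]
Since $\EK\le\|W_1-I\|+C\delta$, the upper bound in \eqref{eq:main} follows.

{\bf Lower bound.} There is nothing to prove for $n=1$. Otherwise fix $\beta\ge0$, and apply Lemma~\ref{lem:extremal} with $k=\lfloor n/2\rfloor$ and $\gamma=\delta_-$. Note that $\lambda\ge\log n-3$. By \eqref{eq:range}, each eigenvalue of $F_0$ has a preimage under $f$ of modulus at most $\eps$. Using an orthonormal eigenbasis of $F_0$, we obtain a normal matrix $A$ with $\|A\|\dt\le\eps$ and $f(A\dt)=F_0$.

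Take $B=\rho D_\zeta$, where $D_\zeta=\diag(\zeta,\zeta^2,\dots,\zeta^k)$ and $\zeta>0$. By \eqref{eq:cheap}, the padded problem belongs to $\cC$ for large $\rho$. Also $K\to-I$ and $\hK\to-U_\zeta$ as $\rho\to\infty$, where
\[
U_\zeta=D_\zeta F_0\,(F_0D_\zeta^2F_0)^{-1/2}.
\]
The matrix $U_\zeta$ is unitary, and $U_\zeta F_0D_\zeta$ is Hermitian and positive definite. So the bounded matrix $M=U_\zeta F_0$ has positive diagonal, and $M_{jl}=\zeta^{j-l}\overline{M_{lj}}$ for $j>l$.

Let $U_0$ be a limit point of $U_\zeta$ as $\zeta\to0$. Then $U_0F_0$ is upper triangular with nonnegative diagonal. The same is true of the unitary matrix $U_0U^*=(U_0F_0)(UF_0)^{-1}$, which must therefore be $I$. Hence $U_\zeta\to U$, and
\[
\sup_\cC\EK\ge\|U-I\|\ge2\sin(\psi/2)-2\delta=\Lambda\big(\lambda\log(1+\delta_-)\big)-2\delta .
\]
Since $\lambda\log(1+\delta_-)\ge(1-C\eps)\delta\log n-3\delta$, the lower bound in \eqref{eq:main} follows. Its constants depend only on $i$.

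{\bf Parts (b) and (c).} The upper bound in (b) follows from \eqref{eq:main}. So does the lower bound when $n$ exceeds a constant. For the remaining $n\ge2$, use \eqref{eq:planar}. Finally, $5>\pi^2/2$, so $\delta\log n\ge5$ implies $\psi=\pi$ when $\eps_0$ is small. In the limits above, $Kv\to-v$ and $|\hK v+Kv|\to|Uv+v|\le2\delta$. This proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:derivative}}\label{app:derivative}
For $H\succ0$, let $\cT_H(M)$ be the solution $Y$ of $HY+YH=HM-MH$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_j$,
\[
\cT_H(M)_{jl}=\frac{h_j-h_l}{h_j+h_l}M_{jl}.
\]

\begin{lemma}\label{lem:schur}
For $n\times n$ matrices, $\|\cT_H(M)\|\le\frac2\pi(2+\log n)\|M\|$.
\end{lemma}
\begin{proof}
Let $\xi_j$ be independent exponential variables with rates $h_j$, and let $r_j$ be the rank of $\xi_j$ in increasing order. Then $\mathbb E\sgn(r_l-r_j)=(h_j-h_l)/(h_j+h_l)$. So it suffices to bound the matrix with entries $\sgn(r_l-r_j)M_{jl}$ for a fixed permutation $r$. This matrix equals
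\[
\frac1{2\pi\iota}\int_{-\pi}^\pi g(x)\,\diag(e^{-\iota r_jx})\,M\,\diag(e^{\iota r_lx})\,dx,\qquad g(x)=2\sum_{q=1}^{n-1}\sin qx+\sin nx .
\]
The conjugate Dirichlet kernel $g(x)=(1-\cos nx)\cot(x/2)$ is odd, and nonnegative on $(0,\pi)$. Hence
\[
\frac1{2\pi}\int_{-\pi}^\pi|g|\le\frac2\pi\sum_{q\le n,\ q\text{ odd}}\frac2q\le\frac2\pi(2+\log n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:derivative}]
The matrix $\Omega$ constructed below is linear in $Z$, so assume $\|Z\|\le1$. Multiplying $A,B,\beta$ by $c>0$ divides $P$ by $c$ and leaves all gains unchanged. We may thus assume $\|P\|=1$ and $\|A\|\le\tau$. We write $O(1)$ for a matrix whose norm is bounded in terms of $\tau$ alone. Note that $B$ need not be $O(1)$.

{\bf Step 1: a regularized factorization.} Equation \eqref{eq:are} reads $K^\top K+\beta P=I+A^\top P+PA$. Hence $\|K\|^2\le1+2\tau$ and $\beta\le1+2\tau$. Set $\mu=4\tau+1$, so that $\mu\ge2\|\bA\|$, and define
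\[
S=(BB^\top+\mu^2I)^{1/2},\qquad X=SP,\qquad H=SPS .
\]
By \eqref{eq:are},
\[
X^\top X=I+\bA^\top P+P\bA+\mu^2P^2=I-\mu^{-2}\bA^\top\bA+(\mu P+\bA/\mu)^\top(\mu P+\bA/\mu)\succeq\tfrac34I .
\]
So $X$ and $X^{-1}$ are $O(1)$. Also $H^{-1}=X^{-\top}PX^{-1}$, which gives $H\succeq\frac34I$.

{\bf Step 2: slow matrices.} Call $Y$ \emph{slow} if $YH^{1/2}=O(1)$. A slow matrix is $O(1)$, and it remains slow after multiplication on the left by an $O(1)$ matrix. The formula for $H^{-1}$ shows that $P^{1/2}X^{-1}$ is slow. For slow $Y$,
\begin{equation}\label{eq:slow}
\cT_H(Y)=Y-2\int_0^\infty e^{-tH}(YH^{1/2})H^{1/2}e^{-tH}dt=O(1),
\end{equation}
because $\|e^{-tH}\|\le e^{-3t/4}$ and $\|H^{1/2}e^{-tH}\|\le t^{-1/2}$. The same bound holds for $\cT_H(Y^\top)=-\cT_H(Y)^\top$. For symmetric matrices, write $M_1\equiv M_2$ if $M_1-M_2=Y+Y^\top$ with $Y$ slow. Expanding the product shows that
\begin{equation}\label{eq:congruence}
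(I+Y)^\top M(I+Y)\equiv M\qquad\text{if $Y$ is slow and $M=M^\top=O(1)$.}
\end{equation}

We claim that $X^{-1}-I$ is slow. Let $A_K=\bA+BK$, $s_t=e^{tA_K}s_0$ and $p_t=Ps_t$. Equation \eqref{eq:are} gives $\dot p=-s-\bA^\top p$. Differentiating once more,
\[
\ddot p=S^2p-Ns,\qquad N=\bA+\mu^2P-\bA^\top(I+\bA^\top P)=O(1).
\]
The decaying function $y=Sp+\dot p$ therefore solves $\dot y=Sy-Ns$, and so
\[
(X-I-\bA^\top P)s_0=y_0=\int_0^\infty e^{-tS}Ns_t\,dt .
\]
Since $S\succeq\mu I$ and $\int_0^\infty|s_t|^2dt\le s_0^\top Ps_0$, the right side has norm at most $(2\mu)^{-1/2}\|N\|\,|P^{1/2}s_0|$. Thus $X-I=O(1)P^{1/2}$. Multiplying by $X^{-1}$ on the right proves the claim.

Next, let $E$ be the orthogonal projection onto $n$ eigenvectors of $H$ with the largest eigenvalues. The space $\ker B^\top$ has dimension at least $d-n$, and on it $v^\top Hv=\mu^2v^\top Pv\le\mu^2|v|^2$. By the min-max principle, the other $d-n$ eigenvalues of $H$ are at most $\mu^2$. Hence $E-I$ is slow.

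{\bf Step 3: the derivative.} Put $F=I+uZ$, and let $\Pi$ be the derivative at $u=0$ of $P'=F^\top\hP F$. Differentiating $\hK=-B^\top P'F^{-1}$ and \eqref{eq:back} gives
\begin{equation}\label{eq:lyap}
\dot K=-B^\top\Pi-KZ,\qquad A_K^\top\Pi+\Pi A_K+L=0,
\end{equation}
where $L=2Z_s+PAZ+(AZ)^\top P$ and $Z_s=(Z+Z^\top)/2$. From $\Pi=\int_0^\infty e^{tA_K^\top}Le^{tA_K}dt$ we get $-\|L\|P\preceq\Pi\preceq\|L\|P$. Hence $\Pi=P^{1/2}O(1)P^{1/2}$. In particular $\Pi X^{-1}$ is slow, as is $PX^{-1}$.

Define $\Gamma=S\Pi X^{-1}$, with symmetric part $\Gamma_s$ and skew part $\Gamma_a$. Insert $A_K=\bA+\mu^2P-SX$ in \eqref{eq:lyap}, and multiply by $X^{-\top}$ on the left and $X^{-1}$ on the right. The result is
\[
2\Gamma_s=2X^{-\top}Z_sX^{-1}+Y+Y^\top,\qquad Y=X^{-\top}\big[(AZ)^\top P+(\bA+\mu^2P)^\top\Pi\big]X^{-1}.
\]
The matrix $Y$ is slow. Applying \eqref{eq:congruence} twice gives $\Gamma_s\equiv Z_s\equiv EZ_sE$. In particular $\Gamma_s=O(1)$.

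Since $\Gamma H=S\Pi S$ is symmetric, we have $H\Gamma_a+\Gamma_aH=H\Gamma_s-\Gamma_sH$. Together with \eqref{eq:slow}, this gives
\[
\Gamma_a=\cT_H(\Gamma_s)=\cT_H(EZ_sE)+O(1).
\]
Lemma~\ref{lem:schur}, applied on the range of $E$, now yields $\|\Gamma_a\|\le\frac2\pi\log n+C_\tau$.

{\bf Step 4: back to the gain.} Let $J=S^{-1}B$. Then $\|J\|\le1$ and $X=-JK+\mu^2S^{-1}P$. We have $S^{-1}\Gamma=\Pi X^{-1}=O(1)$ and $S^{-1}\Gamma_s=O(1)$. So $S^{-1}\Gamma_a=O(1)$, and by transposition $\Gamma_aS^{-1}=O(1)$. Consequently,
\[
\dot K=-J^\top\Gamma X-KZ=-J^\top\Gamma_aX+O(1)=(J^\top\Gamma_aJ)K+O(1).
\]
The matrix $\Omega=J^\top\Gamma_aJ$ is skew-symmetric and satisfies $\|\Omega\|\le\|\Gamma_a\|$. It depends continuously on the data, since its definition does not involve $E$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:extremal}}\label{app:extremal}
\begin{proof}
Let $T$ be the $k\times k$ matrix with $T_{jl}=1/(l-j)$ for $l>j$, and zero otherwise. Let $T_s$ and $T_a$ be its symmetric and skew parts. Hilbert's inequality states that the matrix with off-diagonal entries $1/(l-j)$ and zero diagonal has norm at most $\pi$. Thus $\|T_a\|\le\pi/2$.

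Let $\lambda$ be the largest eigenvalue of $T_s$, with unit eigenvector $v$. Testing with a constant vector gives
\[
\lambda\ge\frac1k\sum_{q=1}^{k-1}\frac{k-q}q=\sum_{q=1}^k\frac1q-1\ge\max\{0,\log k-1\}.
\]
Choose $0\le t\le\frac2\pi\log(1+\gamma)$ with $t\lambda=\psi$, and put $G=e^{\iota tT}$. This matrix is upper triangular with unit diagonal. The matrices $e^{\iota uT_s}$, $u\in\R$, are unitary, so the Dyson expansion around them gives
\[
\|G^{\pm1}-e^{\pm\iota tT_s}\|\le e^{t\|T_a\|}-1\le\gamma .
\]
Hence the singular values of $G$ lie in $[(1+\gamma)^{-1},1+\gamma]$. Let $G=UF_0$ be the polar decomposition. Then $\|U-G\|=\|F_0-I\|\le\gamma$, and so $\|U-e^{\iota tT_s}\|\le2\gamma$. Applying this to $v$ completes the proof.
\end{proof}

\end{document}
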